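# Proof Transfer under Positional Superko: A Short Proof by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Under positional superko (PSK), placing a stone is illegal if it restores an earlier board, so a win proved along one path need not be a win along another. For Go with area scoring and no suicide, Kharma and Schintke recently gave three conditions under which a proof tree carries over to a new path. Their argument is an induction over the tree with three invariants. It rests on a lemma about static leaves, whose proof follows the changing eyes of a group through the play-out. We prove the same theorem and the same lemma without either device. For a fixed tree, the definition of a proof is a list of clauses with at most one membership test on the history each, and the theorem follows by substituting the new history. The lemma follows from the fact that a player who enters a region only while it holds an enemy stone can never fill it. Both proofs use only the rules of Go.

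## 1 Introduction

Game solvers depend on reusing results when two paths lead to the same position. Under PSK the two paths may forbid different moves, and reuse can give wrong answers. This is an instance of the graph-history interaction (GHI) problem [Campbell, 1985].

Kharma and Schintke [2026] address it with a transfer theorem. A proof tree remains valid on a new path if:

- the path avoids the boards that the winner creates in the tree,
- it contains the earlier boards that blocked moves of the loser, and
- the winner has lost no stone along it on the territories claimed at the leaves.

The theorem is the basis of their solver Sanko, where it reduces the search on 3×7 about 6,000-fold.

Their proof, the only one we know of, has two parts. One is an induction over subtrees. The other shows that the winner can legally collect the territory claimed at a static leaf. This paper simplifies both, under the same rules and hypotheses. Our contributions are:

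- **Transfer by substitution** (Section 3). We describe an opponent node by the moves that the tree *omits*. Every requirement on the history then becomes a single membership test, and nothing has to be carried through the tree.
- **Static leaves from fixed regions** (Section 4). We freeze the regions at the leaf and observe that the winner never fills one. One liberty count then covers the moves of both players, and one stone count covers superko.

## 2 Background

We adopt the rules of Kharma and Schintke. A *chain* is a maximal connected set of stones of one colour, and its *liberties* are the adjacent empty points. A *board* is an arrangement of stones on a finite grid in which every chain has a liberty. A *position* consists of a board, the player to move, and the number of consecutive passes just made.

The players alternate, and a *move* is a pass or a stone move. A stone move puts a stone on an empty point and captures the opposing chains left without liberties. The new stone's chain must then have a liberty; otherwise the placement is *suicide* and is not a move. The available moves thus depend on the position alone.

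A *line* is a sequence of positions joined by moves. A *history* of a position $N$ is a line from the start of the game to $N$. For a line $G$, we write $b\in G$ if the board $b$ occurs in it, and $\mathrm{cap}_w(G)$ for the set of points where player $w$ loses a stone along it. A move is *illegal* under the history $G$ if it is a stone move that creates a board in $G$, and *legal* otherwise.

The game stops at the second consecutive pass. Every legal game stops, since there are finitely many boards. Each player then *owns* the points of their stones and the connected empty areas bordered only by their stones. The numbers of owned points and a fixed komi determine the winner.

Throughout, $w$ is the player whose win is being proved and $o$ is the opponent.

## 3 Proof Transfer under Superko

A proof may stop before the end of the game, at a *static win* (Section 4). For now we need only the form of that notion. A static win has a *territory*, determined by the position, and only one of its requirements involves more than the position:

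> **(C1)** The history contains no capture of a $w$ stone on the territory.

In a tree of moves rooted at $N$, let $\ell(v)$ be the line from $N$ to the node $v$. If $G$ is the history of $N$, the history at $v$ is $G$ followed by $\ell(v)$.

**Definition 1.** A finite tree $T$ of moves rooted at $N$ is a *proof for $w$ under $G$* if

- every inner node with $w$ to move has one move, which is legal,
- at every inner node with $o$ to move, each move that $T$ omits is illegal, and
- every leaf is a finished game won by $w$ or a static win for $w$.

This is the definition of [Kharma and Schintke, 2026, Appendix A], with the second item in contrapositive form. As there, $T$ may contain surplus opponent moves that are illegal.

**Definition 2.** Let $T$ be a proof for $w$ under $H$.

- $B_w(T)$ consists of the boards that result from $w$'s stone moves in $T$.
- $X(T)$ consists of the boards of $H$ that a stone move of $o$ at an inner node of $T$ would recreate.
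- $\mathrm{terr}(T)$ consists of the territory points of the static leaves of $T$.

**Theorem 1** (Transfer; Kharma and Schintke). *A proof $T$ for $w$ under a history $H$ of $N$ is also a proof for $w$ under every history $H'$ of $N$ with*

- *(i)* $B_w(T)\cap H'=\emptyset$,
- *(ii)* $X(T)\subseteq H'$,
- *(iii)* $\mathrm{cap}_w(H')\cap\mathrm{terr}(T)=\emptyset$.

*Proof.* Fix $T$ and regard $G$ as a variable. The requirements of Definition 1 that depend on $G$ are the following clauses, where $v$ ranges over the nodes of $T$:

$$
\begin{array}{lrcll}
(1) & b\notin G & \text{and} & b\notin \ell(v) & \text{if the stone move of } w \text{ at } v \text{ creates } b,\\[2pt]
(2) & b\in G & \text{or} & b\in \ell(v) & \text{if a stone move of } o \text{ omitted at the inner node } v \text{ creates } b,\\[2pt]
(3) & p\notin \mathrm{cap}_w(G) & \text{and} & p\notin \mathrm{cap}_w(\ell(v)) & \text{if } v \text{ is a static leaf with territory point } p.
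\end{array}
$$

All clauses hold for $G=H$, and their right halves do not involve $G$. A left half that is true for $H$ is true for $H'$. In (1) this is (i), and in (3) it is (iii). In (2) it is (ii), because there $b\in H$ implies $b\in X(T)$. Hence all clauses hold for $G=H'$. ∎

It remains to define static wins and to show that they really are wins.

## 4 Static Leaves under Superko

We recall the pure-eye analysis of Kharma and Schintke. The *regions* of a board are the connected components of the points without a $w$ stone. A region is a *pure eye* of a $w$-chain if all of its points touch that chain.

Let $X^*$ be the largest family of $w$-chains each of which has two pure eyes bordered only by the family. We also write $X^*$ for the stones of these chains. Call a region a *room* if it is bordered only by $X^*$ and each of its points touches $X^*$. In particular, the two eyes required of each chain are rooms. The territory $T^*$ is the union of the rooms.

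An unfinished game is a *static win* for $w$ if three things hold: owning $X^*\cup T^*$ wins regardless of the other points, (C1) holds for $T^*$, and

> **(C2)** the last move was not a pass by $w$.

Everything here except (C1) can be read off the position, as Section 3 required.

**Lemma 1** (Static leaves; Kharma and Schintke). *In an unfinished game that satisfies (C1) and (C2), $w$ can force a final board on which it owns $X^*\cup T^*$.*

*Proof.* Keep $X^*$ and the rooms fixed as sets of points. Let $w$ use this strategy $\sigma$: if some room contains both an $o$ stone and an empty point, play on that empty point, and otherwise pass. Then *$w$ never fills a room*, because after such a move the point of the $o$ stone still carries no $w$ stone.

While the stones of $X^*$ stand, every room therefore has an empty point, since an $o$-chain in a room is walled in and must have a liberty there. Each chain of $X^*$ thus touches two empty points, one in each of its two eyes. The next stone, of either colour, leaves one of them empty. So $X^*$ stands forever. Every stone of $\sigma$ touches $X^*$, so it is not suicide and is never captured.

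Now count the $w$ stones on $T^*$. The count is zero when $\sigma$ starts, and by (C1) it was zero on all earlier boards. Each stone of $\sigma$ raises it to a new maximum and so creates a new board. Hence $\sigma$ is legal.

The game ends with one pass by each player, and by (C2) the pass of $w$ comes from $\sigma$. Since every room has an empty point, no room then holds an $o$ stone. So $w$ owns $X^*\cup T^*$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, $w$ has a winning strategy from $N$ with history $H'$.*

*Proof.* Let $w$ follow $T$. By Theorem 1, its moves are legal and no legal reply leaves $T$. Play reaches a leaf, where $w$ has won or wins by Lemma 1. ∎

This completes the proof of the transfer theorem and of the lemma on which it rests.

## 5 Discussion

Table 1 compares the two proofs.

| Step | Kharma and Schintke [2026, Appendix A] | This paper |
|---|---|---|
| Transfer | Induction on subtree height, with three invariants and four node types | Substitution of $H'$ for $H$ in (1)–(3) |
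| Eyes | An invariant on the current eyes, which can shrink and split, covering their purity, borders and empty points | Fixed point sets that $w$ never fills |
| Survival of $X^*$ | Separate capture and suicide analyses for the two players | One stone cannot cover two liberties |
| Superko for $\sigma$ | Separate arguments for boards before and after the leaf | One count that reaches a new maximum |

*Table 1: The steps of the original proof and their replacements.*

The induction over the tree is unnecessary because each node is checked on its own. Its requirements refer to the line above it, but never to the validity of the subtrees below it.

Each hypothesis still serves the same purpose as in the original proof. The clauses show why this must be so: the hypotheses are exactly what is left of Definition 1 once the right halves are evaluated.

**Proposition 1.** *Let $T$ be a proof for $w$ under $H$ with no surplus moves. If the whole tree $T$ is also a proof for $w$ under $H'$, then (i)–(iii) hold.*

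*Proof.* Clauses (1) and (3) for $H'$ give (i) and (iii). Let $b\in X(T)$, recreated by a move of $o$ at $v$. That move is illegal under $H$, so $T$ omits it, and (2) gives $b\in H'$ or $b\in\ell(v)$. The line $\ell(v)$ is legal under $H$, so the only board of $H$ on it is that of $N$, which lies in $H'$. Either way $b\in H'$. ∎

Sanko also has a second static rule, based on local games. Its dependence on the history is again (C1), so our proof of Theorem 1 covers such leaves unchanged. Appendix A shows that the argument of Lemma 1 also gives the soundness of that rule.

## 6 Related Work

The closest work is that of Kharma and Schintke [2026]. Theorem 1 and Lemma 1 are their results, and the definitions and the conditions (C1) and (C2) are theirs. So is the plan of attacking intruders and deriving legality from the permanence of the winner's stones. Our $\sigma$ relaxes their strategy, which plays on a liberty of an intruder. They also note that (C1) amounts to the absence of winner stones from the territory on all earlier boards. Our contribution is the pair of shorter arguments in Table 1.

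The GHI problem was studied by Campbell [1985] and, for best-first search, by Breuker et al. [2001]. Kishimoto and Müller [2004; 2005] verify a stored proof on a new path with the simulation technique of Kawano [1996]. Clauses (1)–(3) can be seen as such a verification with the path left as a variable. The idea that a verification depends only on the facts it consults is standard, and appears in computability theory as the use principle [Soare, 1987].

That two eyes give life is classical Go knowledge. Benson [1976] characterized unconditional life, and Müller [1997] treated the safety of stones and territory under alternating play.

## 7 Conclusion

The transfer theorem follows from writing out where the definition of a proof mentions the history. Its static leaves are sound because the winner never fills a room, so the walls always keep two liberties.

*Limitations.* We establish no new board values and do not examine Sanko's implementation of the transfer test. Proposition 1 concerns one fixed tree. When a hypothesis fails, $w$ may still win under $H'$ by another tree, possibly a part of $T$.

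## A Local Region Games

This appendix treats the second static rule of Kharma and Schintke. Sections 3 and 4 do not use it.

Let $w$ be Black. The *local game* of a region is played inside it, without superko and with the surrounding chains held fixed. White starts and may pass, while Black must always place a stone. Black loses if a Black stone is captured or if no placement is available.

Black wins as soon as the region is *settled*, possibly at the start. This means that it holds no White stone, its Black stones are connected to the surrounding chains, and each of its empty points touches a Black stone. The original rule also restricts Black's placements, so a win there is a win here.

**Lemma 2.** *In an unfinished game, suppose that every Black chain has two pure eyes and that Black wins the local game of every region. Suppose also that (C2) holds, and that (C1) holds for the union of all regions. Then Black can force ownership of the whole board.*

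*Proof.* Take all regions as rooms, and call a room *open* until it is first settled. Black answers each new White stone in an open room by the local strategy. On any other turn, Black moves in some open room as if White had passed there, or follows $\sigma$ if no room is open.

A pure eye without White stones is settled. So Black enters a pure eye only while it holds a White stone, and never fills it. As in Lemma 1, the original Black chains always keep two liberties.

Play in an open room therefore follows the local game, in which no Black stone is captured. Once a room has been settled, all its present and future Black stones are connected to the original chains. Thus no Black stone is suicide or is ever captured, and the stone count of Lemma 1 shows that Black's moves are legal.

By (C2), Black's final pass comes from $\sigma$. No room then holds a White stone, since its chain would have a liberty in that room. So Black owns the whole board. ∎
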